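# Stochastic LQR Design With Preview of Random Dynamics, Costs, and Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the infinite-horizon stochastic LQR problem when the state matrices, cost matrices, and disturbance are random and are revealed only $p$ steps ahead. The matrices are bounded, uniformly detectable, and driven by a stationary Markov chain with bounded transition density, e.g., an IID sequence or a finite-state chain. We assume that the noncausal Riccati solution has finite mean. Under this condition we derive the optimal controller for all large $p$ and prove that its cost converges geometrically to the noncausal cost. Uniform controllability or stabilizability is not required. For a full-rank disturbance the condition is also necessary: if it fails, every finite preview has infinite cost. We then show that the cost gap agrees, within a factor of order $p$, with a weighted error in predicting the noncausal trajectory. Under further assumptions, the rate is determined by a finite-horizon Riccati quantity. Two examples are given with exact rates.

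## I. Introduction

This paper studies the discrete-time, stochastic Linear Quadratic Regulator (LQR) when the plant itself is known only over a finite preview window. Liu, Lessard, and Seiler [1] solved the problem in which the model is known and the disturbance is previewed. For a linear time-invariant (LTI) plant, they proved that the optimal cost with $p$ steps of preview converges geometrically to the optimal noncausal cost. They left open the case where time-varying dynamics and costs are also only previewed. We treat this case for random coefficients and determine when their convergence theorem remains true.

Several related convergence results are available. Exponentially small regret was proved for LTI plants in [2] and for time-varying costs in [3]. Convergence of the $H_\infty$ performance for LTI plants was proved in [4]. Markov jump systems are treated in [5], and with preview of a reference signal in [6]. Random Riccati equations have mostly been studied in the dual filtering problem [7], [8], [9], where estimators with a finite loss history [10] play the role of preview controllers.

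A typical application is control over a link whose outages can be forecast a short time ahead. An outage may last longer than any fixed preview window. If the plant is unstable, the Riccati solution is then unbounded, and no controller achieves a decay rate that is uniform over realizations.

We make three contributions under the standing assumptions (A1)–(A3) of Section III. First, we give the optimal controller whenever an associated Riccati iteration is bounded in mean (Section V-A). This step is a standard completion of squares. Second, we show that some finite preview has this property if and only if the noncausal Riccati solution has finite mean. For a full-rank disturbance, this is also equivalent to finiteness of the optimal cost for some finite preview (Section V-B). Third, and mainly, we show that finite mean alone gives geometric convergence to the noncausal cost, and we bound the gap from both sides (Section V-C). Section VI gives two examples.

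Apart from [1], the closest works are [11] and [13]. In [11], predictive control with previewed dynamics, costs, and disturbances has exponentially small regret for uniformly controllable plants; see [12] for extensions. In [13], the coefficients are random, but the plant must be stabilizable at a deterministic exponential rate along almost every realization. The baseline there is the best causal policy. Both hypotheses make the Riccati solution uniformly bounded and so exclude the outage model above. Our condition involves only its mean, and it cannot be weakened for full-rank disturbances.

## II. Notation

We write $|x|$ for the Euclidean norm, $\|M\|$ for the induced norm, and $\|M\|_F$ for the Frobenius norm. For a random vector, $\|X\|_{L^2}:=(\mathbb E|X|^2)^{1/2}$. Relations between random variables hold almost surely.

The letters $C$ and $c$ denote positive deterministic constants that may change from line to line. They never depend on time indices, and they depend on $p$ only in Sections V-A and V-B. We write $f\asymp g$ if $cg\le f\le Cg$. The symbol $O(\cdot)$ refers to $T\to\infty$ with $p$ fixed.

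## III. Problem Formulation

Consider the plant and cost
$$x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t,\tag{1}$$
$$J_T:=\sum_{t=0}^{T-1}g_t,\qquad g_t:=x_t^\top Q_tx_t+u_t^\top R_tu_t,$$
where $x_0\in\mathbb R^{n_x}$ is given. The five matrices at time $t$ are fixed measurable functions of $\theta_t$. Here $\theta=(\theta_t)_{t\in\mathbb Z}$ is a stationary Markov chain on a standard Borel space, with marginal law $\pi$. The disturbance is independent and identically distributed (IID), independent of $\theta$, with zero mean and identity covariance.

A trajectory $z$ on $[s,n]$ consists of states $x_s,\dots,x_n$ and inputs $u_s,\dots,u_{n-1}$ that satisfy (1). We write $z_t=(x_t,u_t)$, with $u_n:=0$. The trajectory is *undisturbed* if $w=0$. We assume the following throughout.

- **(A1)** All five matrices are uniformly bounded, $Q_t\succeq0$, and $R_t\succeq cI$.
- **(A2)** There is $\psi<\infty$ such that $\operatorname{Prob}(\theta_1\in\cdot\mid\theta_0)\le\psi\,\pi(\cdot)$.
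- **(A3)** Every undisturbed trajectory on $[s,n]$ satisfies $\sum_{t=s}^n|x_t|^2\le C\big(|x_s|^2+\sum_{t=s}^{n-1}g_t\big)$.

Assumption (A2) holds for every IID sequence and every stationary finite-state chain. It implies
$$\mathbb E[f\mid\theta_j,\ j<t]\le\psi\,\mathbb Ef\quad\text{for every function } f\ge0\text{ of }\theta_t,\theta_{t+1},\dots\tag{2}$$
Assumption (A3) is uniform detectability. It holds if $Q_t\succeq cI$. It also holds if a bounded gain $L_t$ makes $A_t-L_tQ_t^{1/2}$ uniformly exponentially stable, since $x_t$ is then the response of a stable system to $Q_t^{1/2}x_t$ and $u_t$. Thus the LTI plants of [1] are included.

The information at time $t$ is
$$i_t:=\{\theta_0,\dots,\theta_{t+p},\ w_0,\dots,w_{t+p}\},$$
together with an independent random seed, which allows randomized policies. A policy $K$ selects $u_t$ as a function of $i_t$. We write $\mathbb E_t:=\mathbb E[\,\cdot\mid i_t]$.

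**Problem 1** (Infinite-Horizon (IH) Stochastic LQR With Model and Disturbance Preview). Find a policy that attains
$$J_p^*:=\inf_K\ \limsup_{T\to\infty}\tfrac1T\,\mathbb EJ_T$$
and is stabilizing, i.e., $\sup_t\mathbb E|x_t|^2<\infty$.

The noncausal baseline knows all of $\theta$ and $w$. Let $z^T=(x^T,u^T)$ minimize $J_T$ for the realized data, and let $J_T^{nc}$ be its cost. Define
$$J_{nc}^*:=\limsup_{T\to\infty}\tfrac1T\,\mathbb EJ_T^{nc},\qquad\Delta_p:=J_p^*-J_{nc}^*.$$

Our results are stated using the Riccati map
$$\mathcal R_t(X):=Q_t+A_t^\top XA_t-A_t^\top XB_{u,t}(R_t+B_{u,t}^\top XB_{u,t})^{-1}B_{u,t}^\top XA_t.$$
Set $P_{n,n}:=0$ and $P_{t,n}:=\mathcal R_t(P_{t+1,n})$. The optimal undisturbed trajectory on $[s,n]$ from $x_s=x$ has cost $x^\top P_{s,n}x$, which is nondecreasing in $n$. Denote its final state by $\Phi_{s,n}x$. The central condition of the paper is
$$\sup_n\ \mathbb E\|P_{0,n}\|<\infty.\tag{F}$$
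It says that a controller that knows the entire future can regulate any initial state at finite expected cost.

Finally, set $\Pi_{s,n}:=I+P_{s,n}$ and
$$\beta_{s,n}:=\max_{x\ne0}\frac{|\Phi_{s,n}x|^2}{x^\top\Pi_{s,n}x},\qquad b_n:=\mathbb E\beta_{0,n},\qquad\tilde b_n:=\mathbb E\Big[\beta_{0,n}\max_{0\le k\le n}\|\Pi_{k,n}\|\Big].$$
Both $b_n$ and $\tilde b_n$ are averages over ordinary $n$-step LQR problems.

## IV. Properties of Optimal Trajectories

This section collects the estimates used in the main proofs. For two trajectories define
$$\langle z,z'\rangle_{s,n}:=\sum_{t=s}^{n-1}\big(x_t^\top Q_tx_t'+u_t^\top R_tu_t'\big),\qquad\|z\|_{s,n}^2:=\langle z,z\rangle_{s,n}.$$
A *variation* on $[s,n]$ is an undisturbed trajectory with $x_s=0$. By (A1) and (A3), every variation $h$ satisfies
$$\sum_{t=s}^n|h_t|^2\le C\|h\|_{s,n}^2.\tag{3}$$
A trajectory $z^*$ is optimal for its initial state and disturbance if and only if it is orthogonal to every variation. In that case, any trajectory $z$ with the same data satisfies
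$$\|z\|_{s,n}^2-\|z^*\|_{s,n}^2=\|z-z^*\|_{s,n}^2.\tag{4}$$
We begin with a standard Lyapunov estimate.

**Lemma 1.** Let $s\le t\le n$. Every optimal undisturbed trajectory on $[s,n]$ satisfies
$$\sum_{j=t}^n|z_j|^2\le C\,x_s^\top\Pi_{s,n}x_s\prod_{j=s}^{t-1}\Big(1-\frac c{\|\Pi_{j,n}\|}\Big),\tag{5}$$
with $c<1$. Moreover, $\beta_{s,n}\le C\beta_{t,n}$ and $\beta_{s,n}\le C$.

*Proof.* Let $U_t$ be the left side of (5). Tails of an optimal trajectory are optimal, so (A1) and (A3) give
$$U_t\le Cx_t^\top\Pi_{t,n}x_t\le C\|\Pi_{t,n}\||z_t|^2.$$
Substituting this into $U_{t+1}=U_t-|z_t|^2$ and iterating gives (5). Next,
$$x_t^\top\Pi_{t,n}x_t\le U_s+x_s^\top P_{s,n}x_s\le Cx_s^\top\Pi_{s,n}x_s.$$
Since $|x_n|^2\le\beta_{t,n}x_t^\top\Pi_{t,n}x_t$, we get $\beta_{s,n}\le C\beta_{t,n}$. The last claim follows from $\beta_{n,n}=1$. ∎

The next lemma measures how the noncausal plan changes when its horizon grows by one step. Plans with consecutive horizons are also compared in [11]. The estimate here needs no controllability, and it includes the cost of abandoning the change at an intermediate time.

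**Lemma 2.** Let $m_n$ be the final state of $z^n$, and let $\delta^n:=z^{n+1}-z^n$ on $[0,n]$. For $0\le s\le n$, let $\eta^{s,n}$ be the variation on $[0,n]$ that uses the inputs of $\delta^n$ before time $s$ and is optimal on $[s,n]$. Then
$$\|\eta^{s,n}\|_{0,n}^2\le C\beta_{s,n}|m_n|^2.$$

*Proof.* The restriction of $z^{n+1}$ to $[0,n]$ minimizes $J_n+x_n^\top Q_nx_n$. Let $y$ be its final state. Since $z^n$ minimizes $J_n$, we have $y^\top Q_ny\le m_n^\top Q_nm_n$, and hence $|Q_ny|\le C|m_n|$.

Write $\eta=\eta^{s,n}$ and let $x$ be its state at time $s$. Subtracting the first-order conditions for $z^{n+1}$ and $z^n$ in the direction $\eta$ gives
$$\langle\delta^n,\eta\rangle_{0,n}=-y^\top Q_n\Phi_{s,n}x.$$
The difference $\delta^n-\eta$ vanishes before $s$ and is a variation on $[s,n]$, so it is orthogonal to $\eta$. Therefore
$$\|\eta\|_{0,n}^2=\langle\delta^n,\eta\rangle_{0,n}\le C|m_n|\big(\beta_{s,n}\,x^\top\Pi_{s,n}x\big)^{1/2}.$$
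By (3), $x^\top\Pi_{s,n}x=|x|^2+\|\eta\|_{s,n}^2\le C\|\eta\|_{0,n}^2$. The claim follows. ∎

We now turn (F) into exponential estimates. The *block regulator* of length $N$, started at time $n$, applies the optimal undisturbed input on each interval $[n+kN,\,n+(k+1)N]$ in turn. Write its trajectory as $z_t=\Xi_{n,t}x_n$. The matrix $\Xi_{n,t}$ depends only on $\theta_n,\dots,\theta_{t+N-1}$. Random products like the one in (5) were estimated in [8] under an excitation condition. Here we estimate them using (F).

**Lemma 3.** If (F) holds, there are $N\ge1$ and $r\in(0,1)$ such that
$$\mathbb E\|\Xi_{n,t}\|^2\le Cr^{t-n}\quad(t\ge n),\qquad b_n\le\tilde b_n\le Cr^n.$$

*Proof.* By (F), $\tau_n:=\mathbb E\operatorname{trace}P_{0,n}$ increases to a finite limit $\tau$. Let $X_t$ map $x_0$ to $x_t$ along the optimal undisturbed trajectory on $[0,2n]$. By (A3), $\sum_t\mathbb E\|X_t\|_F^2\le C$. Hence some $t\in[n,2n]$ has $\mathbb E\|X_t\|_F^2\le C/n$.

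On $[0,t]$, the optimal trajectories from $x$ for horizons $2n$ and $t$ differ by a variation. By (4), its cost is at most $x^\top(P_{0,2n}-P_{0,t})x$. Then (3) gives
$$\mathbb E\|\Phi_{0,t}\|_F^2\le C/n+C(\tau-\tau_n).$$
We can therefore fix $N$ with $\psi\,\mathbb E\|\Phi_{0,N}\|^2\le1/4$.

Set $\xi_k:=\|\Phi_{kN,(k+1)N}\|^2+1/(4\psi)$. These variables are bounded and satisfy $\psi\,\mathbb E\xi_k\le1/2$. Hence $\psi\,\mathbb E\xi_k^\gamma\le3/4$ for some $\gamma>1$. Repeated use of (2) gives
$$\mathbb E\prod_{j<k}\xi_j\le2^{-k},\qquad\mathbb E\prod_{j<k}\xi_j^\gamma\le(3/4)^k,\tag{6}$$
where the products start at $j=0$. Since $\|\Xi_{0,t}\|^2\le C\prod_{j<\lfloor t/N\rfloor}\xi_j$, the first claim follows by stationarity.

For the second claim, let $M:=\lfloor n/N\rfloor$, $Y_M:=1$, and $Y_k:=1+\xi_kY_{k+1}$. Comparison with the block regulator gives $\|\Pi_{kN,n}\|\le CY_k$. Minkowski's inequality and (6) give $\mathbb EY_0^\gamma\le C$. By stationarity,
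$$\mathbb E\|\Pi_{s,n}\|^\gamma\le C\quad\text{for all }s\le n.\tag{7}$$
For $k<M$ we have $1/Y_k\le y_0:=4\psi/(4\psi+1)<1$. On $[0,y_0]$,
$$1-cy\le e^{-cy}\le(1-y)^\kappa,\qquad\kappa:=c(1-y_0)\in(0,1).$$
Also $1-1/Y_k=\xi_kY_{k+1}/Y_k$, so the product of these terms telescopes. Keeping only the factors $j=kN$ with $k<M$ in (5), we obtain
$$\beta_{0,n}\le C\prod_{k<M}\Big(1-\frac c{Y_k}\Big)\le C\Big(\frac{Y_M}{Y_0}\prod_{k<M}\xi_k\Big)^\kappa\le C\Big(\prod_{k<M}\xi_k\Big)^\kappa.$$
Jensen's inequality and (6) give $b_n\le C2^{-\kappa M}$. Finally, Hölder's inequality, (7), and $\beta_{0,n}\le C$ give $\tilde b_n\le C(n+1)\,b_n^{1-1/\gamma}$. This proves the claim after increasing $r$. ∎

From now on, $N$ and $r$ denote the constants of Lemma 3.

## V. Main Results

### A. IH Stochastic LQR With Model and Disturbance Preview

This section solves Problem 1 for a fixed $p$. Define
$$S_{T,T}:=0,\qquad S_{t,T}:=\mathcal R_t(\mathbb E_tS_{t+1,T}).$$
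By the Markov property, $S_{t,T}$ is a function of $\theta_t,\dots,\theta_{t+p}$, and this function depends only on $T-t$. By dynamic programming, $x^\top S_{t,T}x$ is the least conditional expected cost on $[t,T]$ for the undisturbed plant with preview $p$. Hence $S_{t,T}$ is nondecreasing in $T$, and $S_{t,T}\succeq\mathbb E_tP_{t,T}$.

We call the preview $p$ *sufficient* if $\sup_T\mathbb E\|S_{0,T}\|<\infty$.

**Theorem 1.** Let $p$ be sufficient. Then $S_t:=\lim_TS_{t,T}$ is uniformly bounded. Set $\bar S_{t+1}:=\mathbb E_tS_{t+1}$ and $H_t:=R_t+B_{u,t}^\top\bar S_{t+1}B_{u,t}$, and define
$$K_{v,t}:=H_t^{-1}B_{u,t}^\top,\qquad K_{x,t}:=K_{v,t}\bar S_{t+1}A_t,\qquad K_{w,t}:=K_{v,t}\bar S_{t+1}B_{w,t}.$$
With $\hat A_t:=A_t-B_{u,t}K_{x,t}$, Problem 1 is solved by
$$u_t^*=-K_{x,t}x_t-K_{w,t}w_t-K_{v,t}v_{t+1},\qquad v_{t+1}:=\sum_{j=t+1}^{t+p}\mathbb E_t\big[\hat A_{t+1}^\top\cdots\hat A_j^\top\bar S_{j+1}\big]B_{w,j}w_j.\tag{8}$$
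With $f_t:=K_{w,t}w_t+K_{v,t}v_{t+1}$, the optimal cost is
$$J_p^*=\mathbb E\operatorname{trace}\big[B_{w,0}^\top\bar S_1B_{w,0}\big]-\mathbb E\big[f_0^\top H_0f_0\big].\tag{9}$$
Moreover, $\inf_K\mathbb EJ_T=TJ_p^*+O(\sqrt T)$.

*Proof.* Apply zero input for $p+1$ steps and act optimally afterwards. This gives $\|S_{0,T}\|\le C(1+\mathbb E_0\|S_{p+1,T}\|)$, which is uniformly bounded by (2). Thus $S_t$ is bounded, and dominated convergence gives $S_t=\mathcal R_t(\bar S_{t+1})$. Equivalently,
$$S_t=Q_t+K_{x,t}^\top R_tK_{x,t}+\hat A_t^\top\bar S_{t+1}\hat A_t.$$

We first prove stability. Consider $x_{t+1}=\hat A_tx_t$, started from a state known at time $s$. The last identity and (A3) give $\mathbb E_t\sum_{j\ge t}|x_j|^2\le C|x_t|^2$ for all $t\ge s$. Hence $U_t:=\mathbb E_s\sum_{j\ge t}|x_j|^2$ satisfies $U_t\le C(U_t-U_{t+1})$, and so it decays geometrically. Under (8), this system is forced by $B_{w,t}w_t-B_{u,t}f_t$, which is known at time $t$ and bounded in $L^2$. Superposition and Minkowski's inequality show that (8) is stabilizing.

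Next, set
$$\bar v_t:=\hat A_t^\top(\bar S_{t+1}B_{w,t}w_t+v_{t+1}),\qquad V_t(x):=x^\top S_tx+2\bar v_t^\top x.$$
The term of $\bar v_{t+1}$ containing $w_{t+p+1}$ has zero conditional mean, so $\mathbb E_t\bar v_{t+1}=v_{t+1}$. The state $x_{t+1}$ is known at time $t$. Completing the square therefore gives, for any policy,
$$g_t+\mathbb E_tV_{t+1}(x_{t+1})=V_t(x_t)+(u_t-u_t^*)^\top H_t(u_t-u_t^*)+q_t,$$
where $u_t^*$ is evaluated at the current state and
$$q_t:=(B_{w,t}w_t)^\top(\bar S_{t+1}B_{w,t}w_t+2v_{t+1})-f_t^\top H_tf_t.$$
The mean $\bar q:=\mathbb Eq_t$ equals the right side of (9). Summing over $t$ shows that (8) has $\mathbb EJ_T=T\bar q+O(1)$. It also shows that every policy with $\mathbb EJ_T<\infty$ satisfies
$$\mathbb EJ_T\ge T\bar q-C(1+\mathbb E|x_T|^2).\tag{10}$$

Now fix $T$ and take a policy whose expected cost is no larger than that of (8). The two trajectories differ by a variation with expected cost $O(T)$. By (3), this policy has $\sum_{t\le T}\mathbb E|x_t|^2=O(T)$. Hence some $T'\in[T-\sqrt T,T]$ has $\mathbb E|x_{T'}|^2=O(\sqrt T)$. Applying (10) at $T'$ gives $\mathbb EJ_T\ge\mathbb EJ_{T'}\ge T\bar q-O(\sqrt T)$. The remaining claims follow. ∎

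For a stabilizable LTI plant the conditional expectations disappear, and (8) is the controller of Theorem 3 in [1].

### B. Existence of a Sufficient Preview

This section determines when Theorem 1 applies. We first decompose an arbitrary, possibly nonlinear, policy into impulse responses.

Let $z$ be the trajectory of a policy with finite average cost, and let $w_{k,\ell}$ be entry $\ell$ of $w_k$. Define
$$\zeta^{k,\ell}:=\mathbb E[z\,w_{k,\ell}\mid\theta].$$
Multiplying (1) by $w_{k,\ell}$ and averaging shows that $\zeta^{k,\ell}$ is a trajectory with zero initial state. Its only disturbance is the basis vector $w_k=e_\ell$. Its input at time $t$ depends only on $\theta_0,\dots,\theta_{t+p}$ and vanishes for $t<k-p$. The variables $w_{k,\ell}$ are orthonormal given $\theta$, so Bessel's inequality gives
$$\sum_{k<T}\sum_\ell\|\zeta^{k,\ell}\|_{0,T}^2\le\mathbb E[J_T\mid\theta].\tag{11}$$

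**Theorem 2.** Condition (F) holds if and only if some finite preview is sufficient. In that case every $p\ge N$ is sufficient.

If $B_{w,t}B_{w,t}^\top\succeq cI$, then $J_p^*<\infty$ if and only if $p$ is sufficient. For such plants, failure of (F) implies $J_p^*=\infty$ for every $p$.

*Proof.* A sufficient preview gives (F) because $S_{0,T}\succeq\mathbb E_0P_{0,T}$. Conversely, assume (F) and let $p\ge N$. The block regulator is implementable with preview $p$, and its expected total cost is finite by Lemma 3. Hence $p$ is sufficient.

By Theorem 1, a sufficient preview has $J_p^*<\infty$. For the converse, assume $B_{w,t}B_{w,t}^\top\succeq cI$ and take a policy with finite average cost. Fix a unit vector $x$ and an index $p\le k<T$, and let $s:=k-p$. Let $a$ be the minimum-norm solution of
$$B_{w,k}a=A_k\cdots A_sx.$$
Then $|a|\le C$, and $a$ is known at time $s$.

Apply the input of $\zeta:=\sum_\ell a_\ell\zeta^{k,\ell}$ to the undisturbed plant from $x_s=x$. This input uses only preview $p$. Up to time $k$, the resulting state differs from that of $\zeta$ by the free response from $x$. After time $k$ the two states agree. Therefore
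$$\mathbb E\operatorname{trace}S_{s,T}\le C\Big(1+\sum_\ell\mathbb E\|\zeta^{k,\ell}\|_{0,T}^2\Big).$$
Summing over $k$, and using (11) and stationarity, gives $\sum_{n=p+1}^T\mathbb E\operatorname{trace}S_{0,n}=O(T)$. The summands are nondecreasing, so they are bounded. ∎

The smallest sufficient preview can be arbitrarily large. Consider $y_{t+1}=2y_t+\epsilon_tu_{t-d}$ with IID fair signs $\epsilon_t$. Include the delayed inputs in the state and take $Q=I$, $R=1$. If $p<d$, then $\mathbb Ey_{t+1}^2\ge4\,\mathbb Ey_t^2$ under every policy. If $p=d$, the state can be driven to zero in finite time.

### C. Relation to the Optimal Noncausal Controller

This section bounds the gap $\Delta_p$. Geometric convergence requires only (F), but some of the sharper bounds use a reachability condition.

Let $\sigma_t$ be the smallest eigenvalue of the reachability Gramian of $(A_j,B_{u,j})$ on $[t-L,t]$. If $\sigma_t>0$, a variation on this interval can reach any state $x$ at cost at most $C|x|^2/\sigma_t$. The condition is
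$$\mathbb E[\sigma_t\mid\theta_t]\ge c_0\quad\text{for some }L\ge1\text{ and }c_0>0.\tag{G}$$
By the Markov property, the same bound then holds given all of $\theta_t,\theta_{t+1},\dots$. For IID coefficients, (G) only requires that some Gramian be nonsingular with positive probability.

The next theorem is the main result.

**Theorem 3.** Assume (F). There is $\alpha\in(0,1)$ such that the following hold for all $p\ge N$.

1. The gap converges geometrically:
$$0\le\Delta_p\le C\Big(\sum_{l\ge p}l^2\,\tilde b_l^{1/2}\Big)^2\le C\alpha^p.$$
2. If $\sup_n\|P_{0,n}\|\le C$, then $\Delta_p\le Cb_p$.
3. If $A_t=A$ is constant and (G) holds, then $\Delta_p\le Cb_p\log^{2n_x+6}(2+1/b_p)$. The right side is read as zero if $b_p=0$.

*Proof.* Theorems 1 and 2 give $J_{nc}^*\le J_p^*<\infty$. For the upper bounds we construct a policy that follows the latest available noncausal plan and corrects each revision of that plan separately.

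*Step 1: The policy.* For $s\ge0$, let $\varphi^s$ be the variation that equals $\eta^{s,s+p}$ on $[0,s+p]$ and then follows the block regulator started at $s+p$. Write $u_t(h)$ for the input of a trajectory $h$ at time $t$. Apply
$$u_t=u_t(z^{t+p+1})-\sum_{s=0}^tu_t(\varphi^s).\tag{12}$$
Every term is determined by $i_t$, because $p\ge N$. Let $z$ be the resulting trajectory.

For $s>t$ we have $u_t(\varphi^s)=u_t(\delta^{s+p})$. These inputs telescope, so on $[0,T]$
$$z=z^{T+p}-\sum_{s<T}\varphi^s,\qquad\text{and hence}\qquad z-z^T=\sum_{n=T}^{T+p-1}\delta^n-\sum_{s<T}\varphi^s.\tag{13}$$
By (4),
$$\Delta_p\le\Gamma_p:=\limsup_{T\to\infty}\tfrac1T\,\mathbb E\|z-z^T\|_{0,T}^2.$$

*Step 2: Size of the revisions.* In view of Lemma 2, define
$$a_{j,n}:=\big(\mathbb E[\beta_{n-j,n}|m_n|^2]\big)^{1/2},\qquad a_j:=\limsup_{n\to\infty}a_{j,n}.$$
Let $\omega_0:=x_0$ and $\omega_k:=B_{w,k-1}w_{k-1}$ be the jumps that enter the state. Given $\theta$, the trajectory $z^n$ is linear in these jumps. Let $\lambda_{k,n}$ be the largest optimal cost on $[0,n]$ when the only jump is a unit vector at time $k$. Using zero input before $k$ shows that $1+\lambda_{k,n}\le\|\Pi_{k,n}\|$.

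Let $y$ be the state at time $k$ of the optimal response to $\omega_k$ alone. Then $y-\omega_k$ is the final state of a variation on $[0,k]$, and the response is optimal on $[k,n]$. By (3), $y^\top\Pi_{k,n}y\le C(1+\lambda_{k,n})|\omega_k|^2$. Adding the final states $\Phi_{k,n}y$ of these responses gives
$$|m_n|\le C\sum_{k=0}^n\big(\beta_{k,n}(1+\lambda_{k,n})\big)^{1/2}|\omega_k|.\tag{14}$$
Put $k=n-i$ and $l=\max(i,j)$. Lemma 1 gives $\beta_{n-j,n}\beta_{n-i,n}\le C\beta_{n-l,n}$. Since $\mathbb E[|\omega_k|^2\mid\theta]\le C$, Minkowski's inequality yields
$$a_{j,n}\le C\sum_{i=0}^n\big(\mathbb E[\beta_{n-l,n}(1+\lambda_{n-i,n})]\big)^{1/2}.\tag{15}$$
Each summand is at most $\tilde b_l^{1/2}$. Therefore, uniformly in $n$,
$$a_{j,n}\le C\sum_{l\ge j}(l+1)\,\tilde b_l^{1/2}.\tag{16}$$
By Lemma 3, this bound decays geometrically in $j$. In particular, Lemma 2 with $s=n$ gives
$$\mathbb E\|\delta^n\|_{0,n}^2\le Ca_{0,n}^2\le C.\tag{17}$$
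Thus the sum of the $\delta^n$ in (13) does not contribute to $\Gamma_p$.

*Step 3: Summing the corrections.* We claim that
$$\|\varphi_t^s\|_{L^2}\le C\begin{cases}a_{s+p-t-1,\,s+p},&t<s,\\ a_{p,\,s+p},&s\le t<s+p,\\ r^{(t-s-p)/2}\,a_{p,\,s+p},&t\ge s+p.\end{cases}\tag{18}$$
In the first case $\varphi_t^s=\eta_t^{t+1,s+p}$, and in the second $\varphi_t^s=\eta_t^{s,s+p}$. Both bounds follow from Lemma 2 and (3). In the third case, with $n=s+p$,
$$|\varphi_t^s|^2\le C\|\Xi_{n,t}\|^2\,\beta_{s,n}|m_n|^2.$$
The factor $\beta_{s,n}|m_n|^2$ depends only on data before time $n$, while $\Xi_{n,t}$ depends only on $\theta_n,\theta_{n+1},\dots$. The bound follows from (2) and Lemma 3.

Sum (18) over $s$ and let $t\to\infty$, using (16) for domination. Together with (13), this gives
$$\Gamma_p^{1/2}\le C\limsup_{t\to\infty}\sum_{s\ge0}\|\varphi_t^s\|_{L^2}\le C\Big(p\,a_p+\sum_{j\ge p}a_j\Big).\tag{19}$$
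Statement 1 follows from (16) and Lemma 3, for any $\alpha\in(r,1)$.

*Step 4: Bounded Riccati solution.* In this case (5) gives decay at a deterministic geometric rate. The middle bound in (18) gains a factor $(1-c)^{(t-s)/2}$, so the factor $p$ in (19) can be dropped. Equation (5) also gives
$$\beta_{k,n}\le C(1-c)^{n-k},\qquad\beta_{n-j,n}\le C(1-c)^{j-p}\beta_{n-p,n}\quad(j\ge p).$$
The first bound and (14) give $\mathbb E[|m_n|^2\mid\theta]\le C$. The second then gives $a_j^2\le Cb_j\le C(1-c)^{j-p}b_p$. This proves Statement 2.

*Step 5: Constant state matrix.* Since $\sigma_t$ is bounded, (G) gives $\operatorname{Prob}(\sigma_t\ge c_0/2\mid\theta_j,\ j\ge t)\ge c$. Apply this at $t=L,2L,\dots$. Except on an event of probability at most $(1-c)^{\lfloor k/L\rfloor}$, some $t\in[L,k]$ has $\sigma_t\ge c_0/2$.

Suppose such a $t$ exists, and consider a unit jump $\omega=\omega_++\omega_-$ at time $k$. Here $\omega_+$ and $\omega_-$ lie in the spectral subspaces of $A$ for eigenvalues of modulus greater than one and at most one, respectively. Let $A_+$ be the restriction of $A$ to the first subspace.

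Steer the state to $-A_+^{-(k-t)}\omega_+$ at time $t$, at cost at most $C$, and use zero input afterwards. The state at time $j$ is $-A_+^{-(k-j)}\omega_+$ for $t\le j<k$, and $A^{j-k}\omega_-$ for $j\ge k$. The first part has bounded total cost. The second has norm at most $C(j-k+1)^{n_x-1}$. Hence
$$\lambda_{k,n}\le C(n-k+1)^{2n_x}.$$

For fixed $i$, $\lambda_{n-i,n}$ is bounded by a constant that depends only on $i$. The exceptional event therefore contributes nothing to term $i$ of (15) as $n\to\infty$. By dominated convergence, $a_j\le C\sum_{i\ge0}(i+1)^{n_x}b_{\max(i,j)}^{1/2}$. Substituting into (19) gives
$$\Gamma_p^{1/2}\le C\sum_{l\ge p}l^{n_x+2}\,b_l^{1/2}.$$
Lemmas 1 and 3 give $b_l\le C\min(b_p,r^l)$ for $l\ge p$. If $b_p=0$, the sum vanishes. Otherwise split it at $l_0:=C\log(2+1/b_p)$, with $C$ chosen so that $r^{l_0}\le b_p$. Each part is at most $Cb_p^{1/2}l_0^{n_x+3}$. This proves Statement 3. ∎

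The policy (12) uses the law of $\theta$ only through the block length $N$. The bounds on its average regret $\Gamma_p$ use only that $w$ is independent of $\theta$ and has bounded second moments. They therefore also cover bounded deterministic disturbances.

The optimal trajectories converge as well. By the last claim of Theorem 1,
$$J_p^*-\Gamma_p\le\liminf_T\tfrac1T\mathbb EJ_T^{nc}\le\limsup_T\tfrac1T\mathbb EJ_T^{nc}\le J_p^*.$$
Since $\Gamma_p\to0$, the upper limit defining $J_{nc}^*$ is a limit under (F). By (4), the trajectory $z^*$ of the optimal controller (8) then satisfies
$$\lim_{T\to\infty}\tfrac1T\,\mathbb E\|z^*-z^T\|_{0,T}^2=\Delta_p.\tag{20}$$

We next prove a lower bound that applies to all policies.

**Theorem 4.** Assume (F), (G), $Q_t\succeq cI$, and $B_{w,t}B_{w,t}^\top\succeq cI$. Then $\Delta_p\ge c\,b_{p+1}$ for all $p\ge0$.

*Proof.* Take any policy with finite average cost. Given $\theta$, the trajectory $z^T$ is linear in $(x_0,w)$. Hence $\zeta_*^{k,\ell}:=\mathbb E[z^Tw_{k,\ell}\mid\theta]$ is the optimal response to $w_k=e_\ell$. By (4) and Bessel's inequality,
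$$\mathbb E[J_T-J_T^{nc}\mid\theta]\ge\sum_{k<T}Z_k,\qquad Z_k:=\sum_\ell\|\zeta^{k,\ell}-\zeta_*^{k,\ell}\|_{0,T}^2.$$

Fix $k$ with $s:=k-p\ge L$ and $n:=k+1<T$, and suppose $\sigma_s>0$. Choose $x$ with $x^\top\Pi_{s,n}x=1$ and $|\Phi_{s,n}x|^2=\beta_{s,n}$. Let $h$ be a variation on $[0,T]$ that reaches $x$ at time $s$ with cost at most $C/\sigma_s$ and is optimal on $[s,T]$. Optimizing separately on $[s,n]$ and $[n,T]$ gives the upper bound
$$\|h\|_{0,T}^2\le C/\sigma_s+1+\beta_{s,n}\|P_{n,T}\|\le C\|\Pi_{n,T}\|/\sigma_s.\tag{21}$$
Let $y$ be the state of $h$ at time $n$, and let $\mu:=P_{n,T}y$.

Let $\chi$ be zero before time $n$ and equal to the optimal undisturbed trajectory from $B_{w,k}e_\ell$ on $[n,T]$. Then $\zeta^{k,\ell}-\chi$ vanishes before $s$ and is a variation on $[s,T]$, so it is orthogonal to $h$. The optimal response $\zeta_*^{k,\ell}$ is also orthogonal to $h$. Therefore
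$$\langle\zeta^{k,\ell}-\zeta_*^{k,\ell},h\rangle_{0,T}=\langle\chi,h\rangle_{n,T}=e_\ell^\top B_{w,k}^\top\mu,$$
where the last equality is the polarization of the optimal cost on $[n,T]$. The Cauchy–Schwarz inequality now gives
$$Z_k\ge c|\mu|^2/\|h\|_{0,T}^2.\tag{22}$$

It remains to bound $|\mu|$ from below. On $[s,n]$, the trajectory $h$ is optimal for the terminal weight $P_{n,T}$. Let $h'$ be $h$ minus the optimal trajectory from $x$ with zero terminal weight. The two first-order conditions give $\|h'\|_{s,n}^2=-\mu^\top(y-\Phi_{s,n}x)$. By (3),
$$|y-\Phi_{s,n}x|\le C|\mu|.\tag{23}$$
Also $|y|\le C|\mu|$, because $P_{n,T}\succeq Q_n\succeq cI$. Hence $\beta_{s,n}\le C|\mu|^2$. Combining this with (21) and (22) gives
$$Z_k\ge c\,\sigma_s\beta_{s,n}/\|\Pi_{n,T}\|.$$
This holds trivially when $\sigma_s=0$.

Jensen's inequality, (2), and (F) give $\mathbb E[\|\Pi_{n,T}\|^{-1}\mid\theta_j,\ j<n]\ge c$. Then (G) gives
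$$\mathbb EZ_k\ge c\,\mathbb E[\sigma_s\beta_{s,n}]\ge c\,b_{p+1}.$$
This holds for all but $O(1)$ indices $k<T$. Divide by $T$ and take the infimum over policies. ∎

**Corollary 1.** Assume the hypotheses of Theorem 4. If $A_t$ is constant, or if $\sup_n\|P_{0,n}\|\le C$, then
$$\limsup_{p\to\infty}\Delta_p^{1/p}=\limsup_{p\to\infty}b_p^{1/p}<1.$$

*Proof.* Combine Theorem 4 with Statement 2 or 3 of Theorem 3. For any fixed $\varepsilon>0$, the logarithmic factor is at most a constant times $b_p^{-\varepsilon}$. The strict inequality follows from Lemma 3. ∎

For a stabilizable LTI plant, let $P$ be the stabilizing Riccati solution and $\hat A$ its closed-loop matrix. The argument for (23) gives $|\hat A^nx-\Phi_{0,n}x|\le C|P\hat A^nx|$. The cost comparison in Lemma 2 gives $|P\hat A^nx|\le C|\Phi_{0,n}x|$. Hence $b_n\asymp\|\hat A^n\|^2$, and Statement 2 of Theorem 3 recovers the order of the upper bound in Corollary 1 of [1].

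Section VI-B shows that $b_p$ does not determine the rate for every plant. The last result gives a less explicit quantity that does. With $\tilde x_t:=x_t^T-\mathbb E_{t-1}x_t^T$ and $\tilde u_t:=u_t^T-\mathbb E_tu_t^T$, define the weighted error in predicting the noncausal trajectory:
$$D_p:=\limsup_{T\to\infty}\frac1T\sum_{t<T-p}\nu_t,\qquad\nu_t:=\mathbb E\big[\tilde x_t^\top\Pi_{t,t+p}\tilde x_t+|\tilde u_t|^2\big].$$

**Theorem 5.** Assume (F). Then $cD_p/p\le\Delta_p\le CpD_p$ for all $p\ge N$.

*Proof.* Let $h:=z^*-z^T$. The state of $z^*$ at time $t$ and the weight $\Pi_{t,t+p}$ are known at time $t-1$. The input of $z^*$ is known at time $t$. Conditional means minimize the weighted mean-square error, and $h$ is undisturbed. Hence
$$\nu_t\le\mathbb E|h_t|^2+\mathbb E\|h\|_{t,t+p}^2.$$
Summing over $t$ and using (3) and (20) gives $D_p\le Cp\Delta_p$.

For the upper bound we start, as in [14], from the conditional mean of the noncausal input. The sequence $\mathbb E_tz_t^T$ satisfies (1) except for a jump $\mathbb E_s\tilde x_s$ in the state at each time $s$. Let $\varphi^s$ now denote the undisturbed trajectory that starts from this jump, is optimal on $[s,s+p]$, has zero input at $s+p$, and follows the block regulator from $s+p+1$. Then
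$$z_t:=\mathbb E_tz_t^T-\sum_{s\le t}\varphi_t^s,\qquad t<T-p,$$
is generated by a policy with preview $p$. Jensen's inequality, (5), (2), and Lemma 3 give
$$\sum_{t=s}^{s+p}\mathbb E|\varphi_t^s|^2\le C\nu_s,\qquad\mathbb E|\varphi_t^s|^2\le Cr^{t-s-p}\nu_s\quad(t>s+p).$$
Apply Cauchy–Schwarz with equal weights to the at most $p+1$ terms with $s\ge t-p$, and with geometric weights to the others. This gives
$$\mathbb E\|z-z^T\|_{0,T-p}^2\le Cp\sum_{s<T-p}\nu_s.$$
By (17), $\mathbb E\|z^T-z^{T-p}\|_{0,T-p}^2=O(1)$. Equation (4) on $[0,T-p]$ and the last claim of Theorem 1 now give $\Delta_p\le CpD_p$. ∎

## VI. Examples

This section computes the exact rate for two plants whose Riccati solutions are unbounded. The uniform hypotheses of [11] and [13] fail for both.

### A. Packet Losses

Consider $x_{t+1}=ax_t+\theta_tu_t+w_t$ with $|a|>1$, $Q=1$, and $R>0$. The variables $\theta_t\in\{0,1\}$ are IID, with loss probability $q:=\operatorname{Prob}(\theta_t=0)\in(0,1)$.

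Condition (F) holds if and only if $qa^2<1$. For necessity, the first $t$ packets are all lost with probability $q^t$. For sufficiency, use deadbeat control at the first delivery. Condition (G) holds with $L=1$.

Assume $qa^2<1$ and
$$\varrho:=\frac{(1-q)R}{q(1-a^{-2})}<1.$$
Write $P_t:=P_{t,n}$, and let $\hat a_t$ be the optimal closed-loop coefficient. Since $P_{n-1}=1$ and $\hat a_{n-1}=a$,
$$\beta_{0,n}\le a^2\prod_{t=0}^{n-2}\frac{\hat a_t^2P_{t+1}}{P_t}.$$
At a loss, the factor is at most one. At a delivery,
$$\hat a_t=\frac{aR}{R+P_{t+1}},\qquad P_t=1+\frac{a^2RP_{t+1}}{R+P_{t+1}}.$$
The factor is then at most $R/P_{t+1}\le Ra^{-2l}$, where $l$ counts the consecutive losses that follow, up to time $n-2$.

A pattern with $k$ deliveries has probability $q^{n-1}((1-q)/q)^k$ and is determined by its $k$ run lengths. Summing over patterns gives $b_n\le a^2q^{n-1}\sum_{k\ge0}\varrho^k$. The pattern with no deliveries gives $b_n\ge cq^n$. Theorems 3 and 4 yield
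$$c\,q^p\le\Delta_p\le Cp^8q^p\qquad(p\ge N).$$
In this parameter range, the rate equals the loss probability. For $a=2$, $R=0.1$, and $q=0.2$, it is $0.2$. The same plant without losses has rate approximately $0.018$.

### B. Random Growth and Reset

Let $n_x=2$, $B_w=R=I$, and $0<q<1/4$. The pairs $(A_t,B_{u,t})$ are IID. They equal $(2I,0)$ with probability $q$, and each of $(0,I)$ and $(0,\operatorname{diag}(1,0))$ with probability $(1-q)/2$. Let
$$Q_t=\begin{bmatrix}2&\epsilon_t\\ \epsilon_t&2\end{bmatrix},$$
where the $\epsilon_t$ are IID fair signs, independent of everything else.

Zero input has finite expected undisturbed cost, so (F) holds. The other hypotheses of Theorem 4 hold as well. We have $\Phi_{0,n}=0$ unless $A_0=\dots=A_{n-1}=2I$. Hence $b_n\asymp q^n$ and $\tilde b_n\asymp(4q)^n$.

For $s\ge1$ with $s+p<T$, consider the event that $B_{u,s-1}=\operatorname{diag}(1,0)$, $A_s=\dots=A_{s+p-1}=2I$, and $A_{s+p}=0$. It has probability $(1-q)^2q^p/2$. On this event, the first entry $u$ of $u_{s-1}$ affects only the states $x_s,\dots,x_{s+p}$, and no other input affects them. The terms of $J_T$ that contain $u$ are
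$$Hu^2+2(\phi+2^p\epsilon_{s+p}\,y)\,u,\qquad H=1+2\sum_{j=0}^p4^j\le3\cdot4^p.$$
Here $\phi$ does not involve $\epsilon_{s+p}$, and $y$ is the second entry of $x_{s+p}$, whose conditional second moment is at least $4^p$.

The input $u$ is chosen before $\epsilon_{s+p}$ is revealed. Its conditional expected excess cost over the noncausal choice is therefore at least $4^p\cdot4^p/H\ge4^p/3$. Different values of $s$ involve disjoint terms of $J_T$, so these excess costs add. Together with Theorem 3, this gives
$$\tfrac16(1-q)^2(4q)^p\le\Delta_p\le Cp^4(4q)^p\qquad(p\ge N).$$
Thus the bound in terms of $\tilde b_l$ gives the exact rate for this plant, while $\Delta_p/b_p$ grows exponentially. In particular, the additional hypothesis in Corollary 1 cannot be dropped.

## VII. Conclusion

We extended the convergence theorem of [1] to random plants whose dynamics and costs are previewed along with the disturbance. Under (A1)–(A3), a finite mean for the noncausal Riccati solution gives geometric convergence to the noncausal cost. This condition is necessary for full-rank disturbances. The rate is that of the prediction error $D_p$, and under the hypotheses of Corollary 1 it is that of the finite-horizon quantity $b_p$. We have not optimized the polynomial and logarithmic factors in the bounds. Unbounded coefficients and inexact previews are not covered and remain for future work.

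## References

[1] J. Liu, L. Lessard, and P. Seiler, "Stochastic LQR design with disturbance preview," arXiv:2412.06662, 2024.

[2] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "The power of predictions in online control," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[3] R. Zhang, Y. Li, and N. Li, "On the regret analysis of online LQR control with predictions," in *American Control Conference*, 2021, pp. 697–703.

[4] J. Liu and P. Seiler, "Regret of $H_\infty$ preview controllers," arXiv:2602.01420, 2026.

[5] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[6] K. D. Running and N. C. Martins, "Optimal preview control of Markovian jump linear systems," ISR Technical Report 2008-35, University of Maryland, 2008.

[7] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM Journal on Control and Optimization*, vol. 31, no. 4, 1993.

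[8] L. Guo, "Stability of recursive stochastic tracking algorithms," *SIAM Journal on Control and Optimization*, vol. 32, no. 5, 1994.

[9] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Transactions on Automatic Control*, vol. 49, no. 9, 2004.

[10] S. C. Smith and P. Seiler, "Estimation with lossy measurements: Jump estimators for jump systems," *IEEE Transactions on Automatic Control*, vol. 48, no. 12, 2003.

[11] Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," arXiv:2106.10497, 2021.

[12] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," arXiv:2210.12312, 2022.

[13] S. Shin, S. Na, and M. Anitescu, "Near-optimal performance of stochastic predictive control," arXiv:2210.08599, 2022.

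[14] A. Hać, "Optimal linear preview control of active vehicle suspension," *Vehicle System Dynamics*, vol. 21, no. 1, pp. 167–195, 1992.
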